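\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\title{Accelerating Push-Sum over Random Wireless Digraphs: Multiscale Irreversibility, Lower Bound, and Near-Optimal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On undirected networks, Chebyshev acceleration reduces the cost of averaging from the inverse spectral gap to its square root. Liang, Huang, Xin and Yuan showed that directed networks admit no such gain in the worst case. We prove that the gain is available on typical wireless digraphs. We place $n$ nodes uniformly on the unit torus of dimension $\nu\ge2$ and draw directed links of length at most $r$ by a local random rule with a reflection-symmetric law. The mean degree lies between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$. The model covers unequal ranges, randomly oriented antennas, and networks without a single two-way link. With high probability, one fixed polynomial of the out-degree mixing matrix averages in $\widetilde O(1/r)$ rounds in exact arithmetic, although the inverse spectral gap is $\Omega(1/r^2)$. For smooth non-convex stochastic problems with initial local gradients of mean square $O(L\Delta)$, this gives the rate $\widetilde O(\sigma\sqrt{L\Delta/(nK)}+L\Delta/(rK))$. Up to logarithms, no linear-spanning algorithm is faster, even with full knowledge of the network and two-way links. The proof uses a metric called \emph{irreversibility}, which certifies acceleration on any digraph where it is small at all dyadic time scales. Dimension one is different: on a ring with random ranges and polylogarithmic degree, the equilibrium skewness and the running time of Push-Sum are at least $\exp(n^{1/2-o(1)})$.
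\end{abstract}

\section{Introduction}

We study $n$ nodes that cooperate over a directed network to solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\EE_{\xi_i\sim\mathcal D_i}[F(x;\xi_i)].
\end{equation}
The losses are smooth and may be non-convex, and only node $i$ can sample from $\mathcal D_i$. One-way links arise in wireless systems whenever transmit powers or antenna directions differ. The usual protocol on such a network lets each node split its message equally among its out-neighbors. This defines a column-stochastic matrix $W$, on which Push-Sum \cite{kempe} and Push-DIGing \cite{nedic} are built.

\subsection{Acceleration on undirected networks is understood}
If $W$ is symmetric with spectral gap $1-\beta$, a Chebyshev polynomial of $W$ averages in $\widetilde O((1-\beta)^{-1/2})$ rounds. This is the source of the optimal rates in \cite{scaman,lu,yuan}. The method needs no routing and no map of the network, since all nodes run the same recurrence. On a random geometric graph of radius $r$, the gap has order $r^2$ \cite{boyd}, so acceleration reduces $1/r^2$ rounds to $1/r$.

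\subsection{Acceleration on directed networks is not}
Liang, Huang, Xin and Yuan \cite{liang} describe a column-stochastic matrix by its generalized spectral gap $1-\beta_\pi$ and its equilibrium skewness $\kappa_\pi$. Up to logarithms, they identify the worst-case rate after $K$ rounds as
\begin{equation}\label{eq:source}
\frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{(1+\ln\kappa_\pi)L\Delta}{(1-\beta_\pi)K},
\end{equation}
where $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Their algorithm MG-Push-DIGing attains it. The square root has disappeared, and $\kappa_\pi$ can be exponential in $n$.

Their lower bound uses a specially built digraph, whereas their motivation includes radios with unequal ranges. For such networks the Chebyshev argument is unavailable too, since $W$ need not be normal or have real spectrum. This leaves three questions.
\begin{itemize}
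\item Which property of a column-stochastic matrix permits acceleration?
\item Do wireless digraphs have it, and what is their optimal rate?
\item Can the large skewness of the worst case occur in a random network?
\end{itemize}

\subsection{Main results}

\subsubsection{A metric that certifies acceleration}
We define the irreversibility $\alpha_t$ as the distance from $W^t$ to the matrices that are self-adjoint in the $\pi$-inner product. Suppose $W$ mixes in $T=2^J\tau$ steps and $\alpha_t$ is below a small multiple of $J^{-2}$ at the times $t=\tau,2\tau,\dots,T$. Theorem~\ref{thm:filter} gives an explicit polynomial of degree $\widetilde O(\sqrt{\tau T})$ that replaces these $T$ steps. It applies to any digraph and asks for no symmetry of $W$ itself.

\subsubsection{Wireless digraphs can be fully accelerated}
Our main result, Theorem~\ref{thm:wireless}, concerns random digraphs of range $r$ on the torus of dimension $\nu\ge2$. The nodes are uniform, the link law is reflection-symmetric, and the mean degree lies between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$. With high probability the criterion holds with $\tau=\mathrm{polylog}(n)$ and $T\asymp r^{-2}$. Averaging then takes $\widetilde O(1/r)$ rounds, with coefficients that do not depend on the realized network.

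Theorems~\ref{thm:lower} and~\ref{thm:upper} turn this into bounds for \eqref{eq:prob} that match up to logarithms; see Table~\ref{tab}. The lower bound covers linear-spanning algorithms that may use every link in both directions. Thus one-way links cost only logarithmic factors on these networks. In the plane with polylogarithmic degree, the transient time improves from $n^3$ to $n^2$, up to logarithms.

\begin{table}[t]
\centering
\caption{Rates on the random digraphs of Theorem~\ref{thm:wireless}, up to logarithms, for initial local gradients of mean square $O(L\Delta)$. The first row is \eqref{eq:source} at the largest gap that Theorem~\ref{thm:wireless} allows. The transient time is the value of $K$ at which the first term takes over.}\label{tab}
\begin{tabular}{lcc}
\toprule
&Rate&Transient time\\
\midrule
MG-Push-DIGing \cite{liang}&$\sigma\sqrt{L\Delta/(nK)}+L\Delta/(r^2K)$&$n/r^4$\\
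Filtered Push-DIGing (Theorem~\ref{thm:upper})&$\sigma\sqrt{L\Delta/(nK)}+L\Delta/(rK)$&$n/r^2$\\
Lower bound (Theorem~\ref{thm:lower})&$\sigma\sqrt{L\Delta/(nK)}+L\Delta/(rK)$&$n/r^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Large skewness is typical in dimension one}
Consider a ring with independent uniformly distributed ranges and mean degree of order $k$, where $\ln^2n\le k\le n^{1/5}$. Theorem~\ref{thm:ring} shows that $\kappa_\pi$, $1/(1-\beta_\pi)$ and the running time of Push-Sum all exceed $\exp(c\sqrt n/(k^2\ln n))$ with high probability.

\subsection{Related work}
The rate \eqref{eq:source} has a row-stochastic counterpart \cite{row}. Song et al.\ \cite{song} accelerate the dependence on the condition number of the objective over digraphs. Dependence on graph distances is attainable by routing along spanning trees \cite{scaman,tyurin}, and geographic gossip \cite{dimakis} gains speed by using node positions. If the two-way links form a connected graph, one may also discard the other links and apply the undirected theory. Our algorithm uses no trees, positions or two-way links. We know of no earlier square-root acceleration with out-degree weights on random wireless digraphs.

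Polynomial methods for complex spectra are classical \cite{manteuffel,eiermann}. They require a known region that encloses the spectrum. The main task here is to obtain such a region, with resolvent bounds, for a random non-normal matrix.

Hashimoto, Sun and Jaakkola \cite{hashimoto} study the equilibrium vector of directed geometric graphs. They allow non-uniform densities, but need degree $\omega(n^{2/(\nu+2)}(\ln n)^{\nu/(\nu+2)})$ and an equicontinuity hypothesis. Yuan, Calder and Osting \cite{calder} treat PageRank with teleportation at comparable degrees. We take the idea of an induction over scales from the work of Bricmont and Kupiainen \cite{bk} and Sznitman and Zeitouni \cite{sz} on random walks in random environments in dimension at least three. Our disorder is polylogarithmically small, which allows a shorter argument that includes the plane. The traps behind Theorem~\ref{thm:ring} are those of Sinai's walk \cite{sinai,bg}, here with a growing number of neighbors. The optimization arguments adapt \cite{liang,arjevani,huang,xin}.

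\subsection{Notations}
We write $\one$ for the all-ones vector and $E=\one\one^\top/n$. Bold letters stack local vectors as rows, and a bar denotes the average over nodes. Constants $c,C>0$ may change between lines and may depend on $\nu$ and the link law, but not on $n$ or $r$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-b})$ for every fixed $b$. Statements about random networks are for sufficiently large $n$. As in \cite{liang}, arithmetic is exact.

\section{Finding a metric for acceleration}

\subsection{Irreversibility}
Let $W$ be non-negative, primitive and column-stochastic. Its equilibrium vector $\pi>0$ satisfies $W\pi=\pi$ and $\one^\top\pi=1$. With $\Pi=\mathrm{diag}(\pi)$ and $\|A\|_\pi=\|\Pi^{-1/2}A\Pi^{1/2}\|_2$, the metrics of \cite{liang} are
\[
\beta_\pi=\|W-\pi\one^\top\|_\pi,\qquad \kappa_\pi=\max_i\pi_i/\min_i\pi_i.
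\]
One communication round maps $\vz$ to $W\vz$. After $t$ rounds, Push-Sum estimates the average by $\mathrm{diag}(W^t\one)^{-1}W^t\vz$.

\begin{definition}
Let $\widetilde W=\Pi^{-1/2}W\Pi^{1/2}$. The irreversibility of $W$ at time $t$ is $\alpha_t=\frac12\|\widetilde W^t-(\widetilde W^t)^\top\|_2$.
\end{definition}

A reversible matrix has $\alpha_t=0$ for all $t$. A small value at a single time is not what we need, because a slight rotation per step can build up over many steps. We therefore control $\alpha_t$ at every dyadic scale up to the mixing time.

\subsection{A Chebyshev cascade}
Let $T_N$ be the Chebyshev polynomial of degree $N$, and define
\begin{equation}\label{eq:filter}
p(z)=\prod_{h=1}^{J+1}\frac{T_N(z^{2\tau}/\lambda_h)}{T_N(1/\lambda_h)},\qquad\lambda_h=1-2^{-h}.
\end{equation}
Then $p(1)=1$. Each factor is applied by the three-term Chebyshev recurrence, so $p(W)\vz$ takes $\deg p=2\tau(J+1)N$ rounds and $O(d)$ memory per node.

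\begin{theorem}\label{thm:filter}
Let $W$ be non-negative, primitive and column-stochastic, and let $\tau,J\ge1$ be integers such that
\begin{equation}\label{eq:crit}
\|W^{2^J\tau}-\pi\one^\top\|_\pi\le\tfrac12,\qquad\max_{0\le j\le J}\alpha_{2^j\tau}\le(60(J+1))^{-2}.
\end{equation}
Then $\|p(W)-\pi\one^\top\|_\pi\le C\,8^J\exp(-N2^{-J/2}/6)$ for all $N\ge1$, where $C$ is absolute.
\end{theorem}

With $T=2^J\tau$, accuracy $\delta$ thus costs $O(\sqrt{\tau T}\,J(J+\ln(1/\delta)))$ rounds. The first condition in \eqref{eq:crit} holds whenever $T\ge1/(1-\beta_\pi)$. A single Chebyshev factor can grow at non-real eigenvalues. In the cascade, the factor tuned to each scale outweighs the growth of all the others at that scale.

\subsection{Random wireless digraphs}
\begin{assumption}[Network]\label{ass:net}
The following objects are independent, and their laws do not depend on $n$ or $r$.
\begin{enumerate}
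\item Positions $X_i$ are i.i.d.\ uniform on $\RR^\nu/\ZZ^\nu$.
\item Profiles $q_i:\RR^\nu\to[0,1]$ are i.i.d.\ random measurable functions. They vanish outside the unit ball and satisfy $\int q_i\ge c_0$ for a constant $c_0>0$. The reflected profile $q_i(-\,\cdot)$ has the same law as $q_i$.
\item The pairs $(\eta_{ij},\eta_{ji})$, $i<j$, are i.i.d.\ and exchangeable, with uniform marginals on $[0,1]$.
\end{enumerate}
Node $i$ links to $j\ne i$ if $\eta_{ij}<q_i((X_j-X_i)/r)$, and it always links to itself. If $i$ has $d_i$ out-neighbors including itself, then $W_{ji}=1/d_i$ for each of them, and $W_{ji}=0$ otherwise.
\end{assumption}

The mean degree has order $k:=nr^\nu$. Indicators of balls with random radii model unequal powers. Indicators of uniformly rotated sectors model directional antennas, and fractional profiles model static fading. If $q_i=\frac12$ on the unit ball and $\eta_{ji}=1-\eta_{ij}$, every edge of the geometric graph receives exactly one direction, so there is no two-way link.

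\begin{theorem}\label{thm:wireless}
For each $\nu\ge2$ there is an exponent $a=a(\nu)$ with the following property. Suppose Assumption~\ref{ass:net} holds and $\ln^an\le k\le n/\ln^an$. There are deterministic integers $\tau\le\ln^an$ and $J$, with $2^J\tau\asymp r^{-2}$, such that w.o.p.\ $W$ is primitive and satisfies \eqref{eq:crit}, $\kappa_\pi\le2$ and $1-\beta_\pi\le Cr^2$. Consequently, a deterministic polynomial of the form \eqref{eq:filter} satisfies, w.o.p.,
\[
\deg p\le\frac{\ln^an}{r},\qquad\|p(W)-\pi\one^\top\|_2\le n^{-5}.
\]
\end{theorem}

The polynomial depends only on $n$, $r$ and the link law. Its degree is optimal up to logarithms, since crossing the torus takes $\Omega(1/r)$ rounds. The exponent $a$ from our proof is large, and we have not optimized it.

\section{Lower bound for decentralized optimization}

\subsection{Assumptions}
\begin{assumption}[Losses and oracles]\label{ass:opt}
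Every $f_i$ is $L$-smooth, and the common initial point satisfies $f(x^{(0)})-\inf f\le\Delta$. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.
\end{assumption}
We put $\zeta^2=n^{-1}\sum_i\|\nabla f_i(x^{(0)})\|^2$. In one round, a node may query its oracle once and then communicate once. An algorithm is \emph{linear-spanning} if each vector formed by a node lies in the span of $x^{(0)}$, its own stochastic gradients and the messages it has received. The output may be any vector in the span of all local vectors. For the lower bound, the algorithm may know the network and may exchange any number of vectors between any two nodes within distance $r$.

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let the positions be i.i.d.\ uniform on $\RR^\nu/\ZZ^\nu$ and let $r\le1/4$. The following holds w.o.p. For all $L,\Delta>0$, $\sigma\ge0$ and $K\ge1$, there is an instance satisfying Assumption~\ref{ass:opt} with $\zeta^2\le CL\Delta$ on which every $K$-round linear-spanning algorithm has
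\[
\EE\|\nabla f(\hat x)\|^2\ge c\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{L\Delta}{rK}\Big\}.
\]
\end{theorem}

\section{Filtered Push-DIGing}
Let $Z=p(W)$ with $p$ from Theorem~\ref{thm:wireless}, and let $V=\mathrm{diag}(Z\one)$. The nodes compute $V$ once. The filtered Push-Sum operator $V^{-1}Z$ preserves constants, while $Z$ preserves sums. We combine them into
\begin{equation}\label{eq:U}
U=Z+(I-Z)V^{-1}Z,
\end{equation}
which preserves both and costs two passes of the filter.

Put $R=4\deg p$. Let row $i$ of $\vg^{(t)}$ be the mean of $R$ fresh stochastic gradients at $x_i^{(t)}$. Starting from $\vy^{(0)}=U\vg^{(0)}$, the algorithm iterates
\begin{equation}\label{eq:alg}
\vx^{(t+1)}=U(\vx^{(t)}-\gamma\vy^{(t)}),\qquad\vy^{(t+1)}=U(\vy^{(t)}+\vg^{(t+1)}-\vg^{(t)}).
\end{equation}
The initialization and each iteration take at most $2R$ rounds, so $K$ rounds allow $T=\lfloor K/(2R)\rfloor-1$ iterations.

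\begin{theorem}\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:wireless}, the following holds w.o.p.\ over the network. For every instance satisfying Assumption~\ref{ass:opt} and every $K\ge8R$, the method \eqref{eq:alg} with $\gamma=\min\{1/(2L),\sqrt{nR\Delta/(L\sigma^2T)}\}$ satisfies
\[
\frac1T\sum_{t<T}\EE\|\nabla f(\bar x^{(t)})\|^2\le C\,\frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+C\,\frac{(L\Delta+\zeta^2/n^8)\ln^an}{rK}.
\]
\end{theorem}

\noindent\textbf{Comparison with the worst case.} For $\zeta^2\le n^8L\Delta$, this matches Theorem~\ref{thm:lower} up to logarithms in the network term. That term is smaller than the one in \eqref{eq:source} by a factor of order $1/r$, again up to logarithms. There is no conflict with \cite{liang}, whose lower bound is for one family of matrices. Together, the results show that $\beta_\pi$ and $\kappa_\pi$ can substantially overstate the cost of a typical digraph.

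\section{A family of highly skewed random networks}
\begin{theorem}\label{thm:ring}
In Assumption~\ref{ass:net}, let $\nu=1$ and let $q_i$ be the indicator of $[-\rho_i,\rho_i]$, with $\rho_i$ uniform on $[1/2,1]$. Suppose $\ln^2n\le k\le n^{1/5}$, and put $s=c\sqrt n/(k^2\ln n)$ for a small constant $c$. Then w.o.p.\ $W$ is primitive and
\[
\kappa_\pi\ge e^s,\qquad1/(1-\beta_\pi)\ge e^s.
\]
Moreover, for some scalar input with average $1$, Push-Sum has error at least $1/2$ at some node in every round $t\le e^s$.
\end{theorem}

Hence Theorem~\ref{thm:wireless} does not extend to $\nu=1$. Unequal ranges alone produce the large skewness that \cite{liang} obtained by design.

\section{Conclusion}
On random wireless digraphs on a torus of dimension at least two, under the symmetry and degree conditions of Theorem~\ref{thm:wireless}, out-degree weights support the same square-root acceleration as an undirected network, up to logarithms. On a ring with random ranges, Push-Sum instead needs stretched-exponential time. We have not treated boundaries, non-uniform densities, biased link laws or degrees near the connectivity threshold. A finite-precision implementation also remains open, since single factors of \eqref{eq:filter} may amplify intermediate vectors.

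\appendix

\section{Proof of Theorem~\ref{thm:filter}}
The matrix $\widetilde W$ is a contraction by Jensen's inequality. Both $\widetilde W$ and $\widetilde W^\top$ fix $\sqrt\pi$. Let $A$ be the restriction of $\widetilde W^{2\tau}$ to the complex orthogonal complement of $\sqrt\pi$, and write $p(z)=\tilde p(z^{2\tau})$. Since $p(1)=1$, we have $\|p(W)-\pi\one^\top\|_\pi=\|\tilde p(A)\|_2$. Put $\theta=1/(1800(J+1)^2)$ and $\gamma=2^{-J-1}$.

\medskip\noindent(Step 1: resolvent.) For $j\le J$, the contraction $\widetilde W^{2^j\tau}$ is within $\theta/2$ of its symmetric part. Squaring shows that $A^{2^j}$ is within $\theta$ of a symmetric operator with spectrum in $[0,1]$. Also $\|A^{2^J}\|_2\le1/4$. Define the open set
\[
\Omega=\{z:\ |z|<1-\gamma,\ \ \mathrm{dist}(z^{2^j},[0,1])<2\theta\text{ for all }0\le j\le J\}.
\]
For $|z|\le1$, factoring $z^m-A^m$ gives $\|(z-A)v\|\ge m^{-1}\|(z^m-A^m)v\|$. If $z\notin\Omega$, then either $|z|^{2^J}\ge1/2$ or one of the distance conditions fails. In both cases,
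\begin{equation}\label{eq:res}
\|(z-A)v\|\ge\theta2^{-J}\|v\|\qquad(|z|\le1,\ z\notin\Omega).
\end{equation}

\noindent(Step 2: geometry.) We claim that $\Omega$ lies in the trapezoid
\[
\mathcal T=\{x+\mathrm iy:\ -2\theta\le x\le1-\gamma,\ |y|\le20\theta(1-x)\}.
\]
Let $z=x+\mathrm iy\in\Omega$. The condition for $j=0$ gives $x>-2\theta$ and $|y|<2\theta$, which settles the case $|z|\le1/2$. Otherwise, let $j\le J$ be maximal with $|z|^{2^j}\ge1/2$. Each of $z,z^2,\dots,z^{2^j}$ has principal argument at most $\arcsin(4\theta)\le5\theta$ in modulus. Doubling such an argument cannot wrap around the circle, so $|\arg z|\le5\theta2^{-j}$. Moreover $1-|z|\ge2^{-j-2}$, by Bernoulli's inequality if $j<J$ and by the definition of $\gamma$ if $j=J$. Thus $|y|\le20\theta(1-x)$.

The trapezoid lies in the unit disk, and its boundary avoids $\Omega$. By \eqref{eq:res}, the spectrum of $A$ lies in $\Omega$. Cauchy's formula on $\partial\mathcal T$ gives $\|\tilde p(A)\|_2\le\theta^{-1}2^J\max_{\mathcal T}|\tilde p|$.

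\medskip\noindent(Step 3: the polynomial.) Let $\mathfrak g(w)=\arccosh((|w-1|+|w+1|)/2)$. Then $|T_N(w)|\le e^{N\mathfrak g(w)}$ for all $w$, and $T_N(w)\ge\frac12e^{N\mathfrak g(w)}$ for real $w\ge1$. Fix $z=x+\mathrm iy\in\mathcal T$ and put $u=1-x$. The inequality $\arccosh(b+\delta)\le\arccosh b+\sqrt{2\delta}$ for $b\ge1$ gives
\[
\mathfrak g(z/\lambda_h)\le\mathfrak g(x/\lambda_h)+9\sqrt{\theta u}.
\]
For every $h$ we have $\mathfrak g(x/\lambda_h)\le\mathfrak g(1/\lambda_h)$. The least $h\ge1$ with $2^{-h}\le u$ is at most $J+1$. For this $h$ we have $\mathfrak g(x/\lambda_h)=0$ and $\mathfrak g(1/\lambda_h)\ge2^{-h/2}\ge\sqrt u/2$. Therefore
\[
\sum_{h=1}^{J+1}\big(\mathfrak g(z/\lambda_h)-\mathfrak g(1/\lambda_h)\big)\le9(J+1)\sqrt{\theta u}-\frac{\sqrt u}2\le-\frac{\sqrt\gamma}4.
\]
Hence $|\tilde p|\le2^{J+1}e^{-N\sqrt\gamma/4}$ on $\mathcal T$, and Step 2 completes the proof.\qed

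\section{Proof of Theorem~\ref{thm:wireless}}
We compare powers of $P=W^\top$ with a reversible heat kernel, doubling the time at each step. The error obeys a quadratic recursion. Lemma~\ref{lem:linear} shows that its linear part loses only one polylogarithmic factor over all scales together, and this closes the induction.

\subsection{Setup}
We let the nodes form a Poisson process of mean $n$. It has exactly $n$ points with probability of order $n^{-1/2}$, so statements that hold w.o.p.\ transfer to the original model.

Rescale the torus to side $M=\lceil1/r\rceil$. The range becomes $\varrho=rM\in[1,2]$ and the intensity becomes $\bar n=nM^{-\nu}\asymp k$. Divide the torus into unit cells centered at the points of $\ZZ_M^\nu$. Write $[i]$ for the cell of node $i$, $n_x$ for the number of nodes in cell $x$, and $|\cdot|$ for torus distance. To define all matrices on every outcome, place an isolated dummy node in each empty cell. Let $Y_t$ be the Markov chain with transition matrix $P$, and let $\mathsf E_i$ denote expectation over this chain started at $i$.

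Let $z_i=\int q_i(y/\varrho)\,dy$, $\varphi_i(y)=q_i(y/\varrho)/z_i$ and $\varphi=\EE\varphi_i$. The density $\varphi$ is even, bounded and compactly supported. Its covariance is $\varrho^2\Sigma$ for a fixed positive definite $\Sigma$. We can write $\Sigma=\sum_va_vvv^\top$ with finitely many $v\in\ZZ^\nu$, including the unit vectors, and $a_v>0$. Indeed, the convex cone generated by the matrices $vv^\top$ is dense in the positive semidefinite cone, so it contains $\Sigma-cI$ for small $c$.

Let $g_t$ be the law at time $t$ of the walk on $\ZZ_M^\nu$ that jumps by each of $\pm v$ at rate $\varrho^2a_v/2$. Its Fourier transform is at most $e^{-ct|\xi|^2}$. Hence we can fix $C_0$ such that $|M^\nu g_t-1|\le1/8$ for $t\ge C_0M^2$. With $\nabla$ denoting finite differences, Fourier inversion and Parseval's identity give
\begin{equation}\label{eq:heat}
\|\nabla^mg_t\|_\infty\le Ct^{-(\nu+m)/2},\quad\|\nabla^mg_t\|_2\le Ct^{-\nu/4-m/2}\qquad(m\le2,\ 1\le t\le2C_0M^2).
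\end{equation}
An exponential moment bound gives, for $t\ge1$ and $b\ge0$,
\begin{equation}\label{eq:tail}
\textstyle\sum_xg_t(x)|x|\le C\sqrt t,\qquad\sum_{|x|>b\sqrt t}g_t(x)\le Ce^{-cb}.
\end{equation}
For $t>0$, define $(G_t)_{il}=g_t([l]-[i])/n_{[l]}$. These stochastic matrices form a semigroup that is reversible for $\mu_i=M^{-\nu}/n_{[i]}$.

Let $\|A\|_\infty$ be the largest absolute row sum, and put $\|A\|_*=\max_{i,l}n_{[l]}|A_{il}|$. Then $\|AA'\|_*\le\|A\|_\infty\|A'\|_*$. We say that $A$ has range $\ell\ge1$ if $A_{il}=0$ whenever $|[l]-[i]|>\ell$. In that case,
\begin{equation}\label{eq:norms}
\|A\|_\infty\le C\ell^\nu\|A\|_*,\qquad\|G_tA\|_*\le C\ell^\nu\|g_t\|_\infty\|A\|_*.
\end{equation}
Our parameters are
\[
\Lambda=\ln^2n,\quad\epsilon=\Lambda^{-3\nu-3},\quad\epsilon_0=\Lambda^{-5\nu-6},\quad\tau=\lceil\Lambda\epsilon_0^{-2}\rceil,\quad\tau_j=2^j\tau,\quad\ell_j=\Lambda\sqrt{\tau_j},
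\]
and $\epsilon_j=\epsilon$ for $j\ge1$. Choose $a$ so large that $\bar n\ge\tau^{10\nu+20}$ and $M\ge\tau^2$. Let $J$ be minimal with $\tau_J\ge C_0M^2$. Then $J\le C\ln n$ and $\tau_J^{\nu/2}\le n$. Finally, put
\[
B_j=P^{\tau_j}-G_{\tau_j},\qquad\delta=\bar n^{-1/3}.
\]

\subsection{The first scale}
\begin{lemma}\label{lem:base}
W.o.p., $n_x=(1+O(\delta))\bar n$ for all $x$, $\|B_0\|_*\le\epsilon_0\tau^{-\nu/2}$, and $\mathsf E_i|[Y_t]-[i]|\le C\sqrt\tau$ for all $i$ and $t\le\tau$.
\end{lemma}
\begin{proof}
Fix at most two nodes. Consider a sum over the other nodes $m$ whose terms are bounded by $C\tau$ and vanish outside a given ball of radius $C\tau$. Suppose each term depends only on the fixed nodes, on $(X_m,q_m)$, and on the variables $\eta$ joining $m$ to the fixed nodes. By Bernstein's inequality for Poisson sums, it deviates from its mean by more than $\delta\bar n$ with probability at most $2\exp(-c\bar n^{1/3}\tau^{-\nu-2})$. The Mecke formula \cite{last} lets us take a union bound over the fixed nodes.

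This gives the estimate for $n_x$, and $d_i=(1+O(\delta))\bar nz_i$. Put $\phi_{i,t}(y)=(\varphi_i*\varphi^{*(t-1)})(y-X_i)$, which is bounded by $1/c_0$. Substitute the degree estimate into $P$ and apply the same concentration bound. W.o.p., for all $i,l$ and $2\le t\le\tau$,
\begin{align*}
\textstyle\sum_mP_{ml}&=1+O(\delta),&\textstyle\sum_m\phi_{i,t}(X_m)P_{ml}&=\phi_{i,t+1}(X_l)+O(\delta),\\
\bar n(P^2)_{il}&=\phi_{i,2}(X_l)+O(\delta)\quad(l\ne i),&\textstyle\bar n^{-1}\sum_m\phi_{i,t}(X_m)|X_m-X_i|&\le C\sqrt t.
\end{align*}
The third estimate uses the independence of $\eta_{im}$ and $\eta_{ml}$ for $l\ne i$. All entries of $P$, and hence $(P^2)_{ii}$, are $O(1/\bar n)$. Induction on $t$ now gives
\[
\bar n(P^t)_{il}=\phi_{i,t}(X_l)+O(t\delta)\qquad(3\le t\le\tau).
\]
The chain can reach only $O(\bar n\tau^\nu)$ nodes in $\tau$ steps. So its mean displacement is at most $C\sqrt\tau+C\tau^{\nu+2}\delta\le C\sqrt\tau$.

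By the local limit theorems for bounded densities \cite{br} and lattice walks \cite{ll}, both $\varphi^{*(\tau-1)}$ and $g_\tau$ are uniformly within $C\tau^{-(\nu+1)/2}$ of the centered Gaussian density of covariance $\tau\varrho^2\Sigma$. Wrapping around the torus is negligible because $M\ge\tau^2$. The gradient of that Gaussian is also $O(\tau^{-(\nu+1)/2})$. Hence $\|B_0\|_*\le C\tau^{-(\nu+1)/2}+C\tau\delta\le\epsilon_0\tau^{-\nu/2}$.
\end{proof}

\subsection{Propagation of local errors}
For $m\le j\le J$ and $T=2^{j-m}$, define
\[
\mathcal L_{m,j}(Q)=\sum_{t=0}^{T-1}(G_{\tau_m})^t\,Q\,(G_{\tau_m})^{T-1-t}.
\]
Squaring $P^{\tau_j}=G_{\tau_j}+B_j$ gives $B_{j+1}=G_{\tau_j}B_j+B_jG_{\tau_j}+B_j^2$. By induction,
\begin{equation}\label{eq:duhamel}
B_j=\mathcal L_{0,j}(B_0)+\sum_{m=1}^j\mathcal L_{m,j}(B_{m-1}^2).
\end{equation}
For a matrix $Q$, put $\mathsf Q(x,y)=n_x^{-1}\sum_{[i]=x,[l]=y}Q_{il}$, so that $|\mathsf Q|\le\|Q\|_*$. We call a random matrix $Q$ \emph{admissible at level $m$ with size $b$} if the following hold.
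\begin{enumerate}
\item On every outcome, $Q\one=0$, $Q$ has range $2\ell_m$, and $\|Q\|_*\le b\tau_m^{-\nu/2}$.
\item $\mathsf Q(x,\cdot)$ is determined by the nodes in the cells within distance $2\ell_m$ of $x$, together with their profiles and mutual variables $\eta$.
\item $\bar Q(h):=\EE\mathsf Q(x,x+h)$ does not depend on $x$ and is even in $h$.
\end{enumerate}

\begin{lemma}\label{lem:linear}
If $\nu\ge2$ and $Q$ is admissible at level $m$ with size $b$, then w.o.p.\ $\|\mathcal L_{m,j}(Q)\|_*\le\Lambda^{2\nu+2}b\,\tau_j^{-\nu/2}$ for all $m\le j\le J$.
\end{lemma}
\begin{proof}
The case $T=1$ is trivial. By \eqref{eq:heat} and \eqref{eq:norms}, the terms $t=0$ and $t=T-1$ contribute at most $C\Lambda^\nu b\tau_j^{-\nu/2}$. For the other terms, write $t'=T-1-t$ and $\tilde g_t=g_{t\tau_m}$. Their $(i,l)$ entry, multiplied by $n_{[l]}$, depends only on $u=[i]$ and $v=[l]$. Since $Q\one=0$, it equals $\sum_xS_x$, where
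\[
S_x=\sum_{|h|\le2\ell_m}\mathsf Q(x,x+h)\sum_{t=1}^{T-2}\tilde g_t(x-u)\big(\tilde g_{t'}(v-x-h)-\tilde g_{t'}(v-x)\big).
\]

\emph{Mean.} The expectation of $\sum_xS_x$ is $(T-2)(\bar Q*\tilde g_{T-1})(v-u)$. As $\bar Q$ is even and sums to zero, this convolution is a combination of second differences. Its contribution is at most
\[
CT\cdot\Lambda^\nu b\cdot\ell_m^2\,\tau_j^{-\nu/2-1}=C\Lambda^{\nu+2}b\,\tau_j^{-\nu/2}.
\]

\emph{Fluctuation.} Taking absolute values and replacing $|\mathsf Q|$ by $b\tau_m^{-\nu/2}$ gives a deterministic bound $|S_x|\le s_x$. We estimate $\|s\|_2$ by Minkowski's inequality and \eqref{eq:heat}. For $t\le t'$, we take the first heat kernel in $\ell^2$ and the difference in $\ell^\infty$. For $t>t'$, we do the opposite. This yields
\begin{align*}
\|s\|_2&\le C\Lambda^\nu b\,\ell_m\Big(\tau_j^{-(\nu+1)/2}\sum_{t=1}^T(t\tau_m)^{-\nu/4}+\tau_j^{-\nu/2}\sum_{t'=1}^T(t'\tau_m)^{-\nu/4-1/2}\Big)\\
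&=C\Lambda^{\nu+1}b\,\tau_m^{-\nu/4}\tau_j^{-\nu/2}\Big(T^{-1/2}\sum_{t=1}^Tt^{-\nu/4}+\sum_{t=1}^Tt^{-\nu/4-1/2}\Big).
\end{align*}
For $\nu\ge2$, the last bracket is at most $C\ln n$. This is where the dimension matters.

Partition the cells into at most $C\ell_m^\nu$ classes, with distances greater than $4\ell_m$ within each class. The $S_x$ in one class are independent. By Hoeffding's inequality, their centered sum is at most $\ln n$ times the $\ell^2$ norm of $s$ on that class, with probability at least $1-2e^{-\Lambda/2}$. Summing over classes with Cauchy--Schwarz bounds the fluctuation by
\[
C\ell_m^{\nu/2}\|s\|_2\ln n\le C\Lambda^{3\nu/2+2}b\,\tau_j^{-\nu/2}.
\]
A union bound over the classes and over $u,v,j$ finishes the proof.
\end{proof}

\subsection{Induction over scales}
We first define local versions of the $B_j$. In row $i$ of $P^{\tau_j}$, move to the diagonal the mass of all paths that visit a cell farther than $\ell_j$ from $[i]$. In row $i$ of $G_{\tau_j}$, move to the diagonal all entries in cells farther than $\ell_j$ from $[i]$. Subtract the second matrix from the first. Then replace by zero every row containing an entry whose modulus, times $n_{[l]}$ for its column $l$, exceeds $2\epsilon_j\tau_j^{-\nu/2}$. Call the result $\hat B_j$.

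This matrix has zero row sums and range $\ell_j$. Row $i$ is determined by the cells within $\ell_j+C$ of $[i]$. The construction commutes with lattice translations and with $x\mapsto-x$, both of which preserve the law of the network. Consequently, $Q_0=\hat B_0$ is admissible at level $0$ with size $2\epsilon_0$. By \eqref{eq:norms}, $Q_m=\hat B_{m-1}^2$ is admissible at level $m\ge1$ with size $C\Lambda^\nu\epsilon^2$. These statements involve no conditioning.

Now fix an outcome on which Lemma~\ref{lem:base} holds and Lemma~\ref{lem:linear} holds for $Q_0,\dots,Q_J$. We prove by induction on $j\le J$ that
\begin{equation}\label{eq:ind}
\|B_j\|_*\le\epsilon_j\tau_j^{-\nu/2},\qquad\|B_j-\hat B_j\|_\infty\le n^{-20},\qquad\max_i\mathsf E_i|[Y_{\tau_j}]-[i]|\le C_1\sqrt{\tau_j}.
\end{equation}
Here $C_1$ exceeds by one the constants in \eqref{eq:tail} and Lemma~\ref{lem:base}.

\emph{First bound.} For $j=0$, this is Lemma~\ref{lem:base}. For $j\ge1$, replace $B_0$ and $B_{m-1}^2$ in \eqref{eq:duhamel} by $Q_0$ and $Q_m$. Each replacement has error at most $4n^{-20}$ in $\|\cdot\|_\infty$. The maps $\mathcal L_{m,j}$ multiply this norm by at most $n$, and $\|\cdot\|_*\le2n\|\cdot\|_\infty$. Lemma~\ref{lem:linear} therefore gives
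\[
\tau_j^{\nu/2}\|B_j\|_*\le\Lambda^{2\nu+2}\big(2\epsilon_0+CJ\Lambda^\nu\epsilon^2\big)+n^{-15}=\frac{2+CJ}{\Lambda}\,\epsilon+n^{-15}\le\epsilon.
\]

\emph{Second bound.} Every $t\le\tau_j$ is the sum of an integer at most $\tau$ and some distinct $\tau_m$ with $m<j$. The Markov property, Lemma~\ref{lem:base} and the induction hypothesis give $\mathsf E_i|[Y_t]-[i]|\le4C_1\sqrt{\tau_j}$ for all $i$ and $t\le\tau_j$.

Let $t_*$ be the first time the displacement reaches $16C_1\sqrt{\tau_j}$. On $\{t_*\le\tau_j\}$, this displacement is at most $|[Y_{\tau_j}]-[i]|+|[Y_{\tau_j}]-[Y_{t_*}]|$. Taking expectations and using the strong Markov property shows that $t_*\le\tau_j$ has probability at most $1/2$. Steps have bounded length, so travelling farther than $\ell_j$ requires $c\Lambda$ successive displacements of this size. That has probability at most $2^{-c\Lambda}$.

Together with \eqref{eq:tail}, this shows that moving mass to the diagonal changes $B_j$ by at most $n^{-20}$ in $\|\cdot\|_\infty$. The change in $\|\cdot\|_*$ is at most $2n^{-19}<\epsilon_j\tau_j^{-\nu/2}$. By the first bound, no row is replaced by zero.

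\emph{Third bound.} Write $P^{\tau_j}=G_{\tau_j}+\hat B_j+(B_j-\hat B_j)$. The last two terms change the mean displacement by at most $C\ell_j\Lambda^\nu\epsilon+CMn^{-20}=o(\sqrt{\tau_j})$. Now \eqref{eq:tail} completes the induction.

\subsection{Consequences}
At $j=J$, \eqref{eq:ind} gives $(P^{\tau_J})_{il}/\mu_l=M^\nu g_{\tau_J}([l]-[i])+O(\epsilon)>0$. Hence $W$ is primitive. Put $u_i=\pi_i/\mu_i$. Stationarity and $\sum_i\mu_i(u_i-1)=0$ give
\[
u_l-1=\sum_i\mu_i(u_i-1)\big(M^\nu g_{\tau_J}([l]-[i])-1\big)+O(\epsilon).
\]
Thus $\|u-\one\|_\infty\le\frac18\|u-\one\|_\infty+C\epsilon$. It follows that $u_i=1+O(\epsilon)$, $n\pi_i=1+o(1)$ and $\kappa_\pi\le2$. Also $|(P^{\tau_J})_{il}/\pi_l-1|\le1/2$. Bounding the operator norm by the Frobenius norm proves the first condition in \eqref{eq:crit}.

All $n_x$ are comparable, so the absolute row and column sums of $\hat B_j$ are $O(\Lambda^\nu\epsilon)$. By Schur's test and \eqref{eq:ind}, $\|B_j\|_2\le C\Lambda^\nu\epsilon$. The matrix $\Pi^{1/2}G_{\tau_j}\Pi^{-1/2}$ is a symmetric contraction conjugated by $\mathrm{diag}(u)^{1/2}=I+O(\epsilon)$. Since $\widetilde W^\top=\Pi^{1/2}P\Pi^{-1/2}$, we obtain
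\[
\alpha_{\tau_j}\le C\Lambda^\nu\epsilon=o(J^{-2})\qquad(0\le j\le J).
\]
This is the second condition in \eqref{eq:crit}.

For the gap, return to the unit torus and take $\psi_i=|X_i|$. Then $\mathrm{Var}_\pi\psi\ge c$, while
\[
(1-\beta_\pi^2)\mathrm{Var}_\pi\psi\le\mathrm{Var}_\pi\psi-\mathrm{Var}_\pi(P\psi)=\sum_i\pi_i\mathrm{Var}_{P_{i,\cdot}}\psi\le r^2.
\]
So $1-\beta_\pi\le Cr^2$. Finally, apply Theorem~\ref{thm:filter} with $N=\lceil C2^{J/2}\ln n\rceil$ and use $\|\cdot\|_2\le\sqrt{\kappa_\pi}\|\cdot\|_\pi$. The degree is at most $C\sqrt\tau\ln^2n/r\le\ln^an/r$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
Take $x^{(0)}=0$. Let $\prog(x)$ be the index of the last non-zero coordinate of $x$, with $\prog(0)=0$. We use the functions of \cite[Lemma 2]{arjevani} and \cite[Lemma 4]{huang}, which are written out in \cite{liang}. For each $d$, they are $h_1,h_2$ and $h=(h_1+h_2)/2$ on $\RR^d$, with these properties.
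\begin{itemize}
\item All three are $L_0$-smooth for an absolute constant $L_0$, and their gradients at $0$ have norm at most $4$.
\item $h(0)-\inf h\le12d$, $\|\nabla h\|_\infty\le23$, and $\|\nabla h(x)\|\ge1$ whenever $x_d=0$.
\item Each gradient at $x$ has progress at most $\prog(x)+1$. That of $h_1$ has progress at most $\prog(x)$ if $\prog(x)$ is odd, and that of $h_2$ does if $\prog(x)$ is even.
\end{itemize}
For $b>0$, write $h^b(x)=L_0b^2L^{-1}h(Lx/(L_0b))$, and similarly for $h_1,h_2$. These functions are $L$-smooth. The initial gap of $h^b$ is at most $12L_0b^2d/L$, and $\|\nabla h^b(x)\|\ge b$ when $x_d=0$.

\emph{Network term.} W.o.p.\ there are two sets of $\lceil n/5\rceil$ nodes whose first coordinates lie in $[0,1/4]$ and $[1/2,3/4]$. Give them $h_1^b$ and $h_2^b$, respectively. Give the other nodes the zero function, and use exact gradients. Then $f$ is $h^b$ times a factor in $[2/5,1]$. Every new coordinate after the first requires a message between the two sets, which takes at least $1/(4r)$ rounds. The progress after $K$ rounds is therefore at most $1+4rK$. Choose $d=\lfloor4rK\rfloor+2$ and $b^2=L\Delta/(12L_0d)$. The output satisfies $\|\nabla f(\hat x)\|^2\ge cL\Delta/(1+rK)$.

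\emph{Noise term.} Suppose $\sigma>0$. Following \cite{arjevani}, give every node $h^b$. The oracle multiplies coordinate $\prog(x)+1$ of the gradient by an independent $\mathrm{Bernoulli}(\vartheta)$ variable divided by $\vartheta$, where $\vartheta=\min\{1,529b^2/\sigma^2\}$. It is unbiased with variance at most $\sigma^2$. The total progress is at most the number of successes in $nK$ trials. For $d=\lceil2nK\vartheta\rceil+1$, it is below $d$ with probability at least $1/2$. The choice $b^2=c\min\{L\Delta,\sigma\sqrt{L\Delta/(nK)}\}$ with small $c$ keeps the initial gap below $\Delta$ and gives error at least $b^2/2$.

Both instances have $\zeta^2\le16b^2\le CL\Delta$. We use whichever gives the larger bound.\qed

\section{Proof of Theorem~\ref{thm:upper}}
Work on the event of Theorem~\ref{thm:wireless}. There $\|V^{-1}\|_2\le3$, $\|Z\|_2\le3$ and $\|Z(I-E)\|_2\le n^{-5}$. From $\one^\top Z=\one^\top$ and $ZE=VE$, we get $U\one=\one$, $\one^\top U=\one^\top$ and
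\[
U-E=\big(I+(I-Z)V^{-1}\big)Z(I-E).
\]
Hence $\|U-E\|_2\le13n^{-5}\le\lambda:=n^{-4}$. Moreover $\bar y^{(t)}=\bar g^{(t)}$ and $\bar x^{(t+1)}=\bar x^{(t)}-\gamma\bar g^{(t)}$.

The rest is a standard gradient tracking argument \cite{xin,liang}. Put $\hat\sigma^2=\sigma^2/R$ and
\[
\mathcal X_t=\EE\|(I-E)\vx^{(t)}\|_F^2,\quad\mathcal Y_t=\EE\|(I-E)\vy^{(t)}\|_F^2,\quad D_t=\EE\Big\|\frac1n\sum_i\nabla f_i(x_i^{(t)})\Big\|^2.
\]
Let $\Psi_t=\mathcal X_t+\gamma^2\mathcal Y_t$. Using smoothness and $\EE\|\bar g^{(t)}\|^2\le D_t+\hat\sigma^2/n$, we obtain from \eqref{eq:alg} that $\mathcal X_{t+1}\le2\lambda^2\Psi_t$ and
\[
\mathcal Y_{t+1}\le2\lambda^2\Big(\mathcal Y_t+6n\hat\sigma^2+9L^2\big(\mathcal X_{t+1}+\mathcal X_t+\gamma^2(nD_t+\hat\sigma^2)\big)\Big).
\]
Since $\gamma L\le1/2$, it follows that
\[
\Psi_{t+1}\le13\lambda^2\Psi_t+17\lambda^2n\gamma^2(\hat\sigma^2+D_t)\le\tfrac12\Psi_t+\gamma^2(\hat\sigma^2+D_t)/n.
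\]
As $\Psi_0\le\gamma^2\lambda^2n(\zeta^2+\hat\sigma^2)$, summation gives
\[
\sum_{t<T}\mathcal X_t\le2\gamma^2\lambda^2n(\zeta^2+\hat\sigma^2)+\frac{2\gamma^2}n\sum_{t<T}(\hat\sigma^2+D_t).
\]
Smoothness of $f$ also gives
\[
\EE f(\bar x^{(t+1)})\le\EE f(\bar x^{(t)})-\frac\gamma2\EE\|\nabla f(\bar x^{(t)})\|^2-\frac\gamma4D_t+\frac{\gamma L^2}{2n}\mathcal X_t+\frac{\gamma^2L\hat\sigma^2}{2n}.
\]
Sum over $t$ and insert the previous bound. The total coefficient of each $D_t$ is negative, so
\[
\frac1T\sum_{t<T}\EE\|\nabla f(\bar x^{(t)})\|^2\le\frac{2\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}{nR}+\frac{\zeta^2}{n^8T}.
\]
The choice of $\gamma$, together with $T\ge K/(4R)$ and $R\le4\ln^an/r$, proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:ring}}
We again use Poisson nodes and $P=W^\top$. Rescale so that the ranges $\rho_i$ are uniform on $[1,2]$ and the intensity is $\bar n=k/2$. Call a configuration \emph{regular with tolerance $\delta$} if
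\[
\big|\bar n^{-1}\#\{m:X_m\in A,\ \rho_m\in A'\}-|A||A'|\big|\le\delta
\]
for all intervals $A$ of length at most $4$ and $A'\subseteq[1,2]$. Chernoff bounds on a grid of mesh $1/k$ show that this holds w.o.p.\ with $\delta=k^{-1/8}$. Regularity implies that $W$ is primitive.

Divide the ring into $4\lceil\ln^2n\rceil$ equal arcs, and remove length $2$ from both ends of each. Fix one of the resulting arcs $I$. Its length has order $n/(k\ln^2n)$.

Define an auxiliary chain, also denoted by $P$, on the nodes of $I$ and two terminals $\mathsf L,\mathsf R$. Jumps that leave $I$ to the left or right go to $\mathsf L$ or $\mathsf R$. Each terminal jumps to a uniform node among those in $I$ within distance $2$ of its end. This chain is irreducible on regular configurations. Let $h_x$ be the probability of hitting $\mathsf R$ before $\mathsf L$ from $x$, and put
\[
p_+=(Ph)_{\mathsf L},\qquad p_-=1-(Ph)_{\mathsf R},\qquad H=\ln(p_+/p_-).
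\]

\begin{lemma}\label{lem:link}
Suppose the configuration is regular with tolerance $2k^{-1/8}$. Let $i$ lie in the middle half of $I$, and let $l$ be a node within distance $2$ that is not an out-neighbor of $i$. Adding the link $i\to l$ raises $H$ by at least $c/k^2$ if $l$ is to the right of $i$. It lowers $H$ by at least $c/k^2$ otherwise.
\end{lemma}
\begin{proof}
Put $X_i=0$, and let $\omega$ be the oscillation of $h$ over the nodes in $[-2,2]$. Primes refer to the chain with the new link, and $\varpi$ is its stationary law.

\medskip\noindent(Step 1: an exact identity.) We have $\sum_x\varpi_x(P'h-h)_x=0$, and only $\mathsf L$, $\mathsf R$ and $i$ contribute. Thus
\[
\varpi_{\mathsf L}p_+-\varpi_{\mathsf R}p_-+\varpi_i\frac{h_l-h_i}{d_i+1}=0.
\]
The same identity for $h'$ gives $\varpi_{\mathsf L}p'_+=\varpi_{\mathsf R}p'_-$. Therefore
\begin{equation}\label{eq:change}
e^{H'-H}-1=\frac{\varpi_i(h_l-h_i)}{(d_i+1)\varpi_{\mathsf L}p_+}.
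\end{equation}
Let $S$ consist of $\mathsf L$ and the nodes strictly to the left of $i$. By stationarity,
\[
\varpi_{\mathsf L}p_+=\sum_{x\in S}\varpi_x(P'h-h)_x=\sum_{x\in S,\,y\notin S}\big(\varpi_xP'_{xy}h_y-\varpi_yP'_{yx}h_x\big)\le\omega\,\varpi([-2,2]).
\]
The inequality holds because the flows across the cut in the two directions are equal and involve only nodes in $[-2,2]$. In particular, $\omega>0$. By regularity, each node in $[-2,2]$ reaches $i$ in exactly six steps with probability at least $c/k$. So $\varpi([-2,2])\le Ck\varpi_i$. As $d_i\le Ck$, it suffices by \eqref{eq:change} to show that $(h_l-h_i)/\omega$ has the sign of $X_l$ and modulus at least $1/8$.

\medskip\noindent(Step 2: $h$ is locally affine.) Suppose this fails along a sequence with $n\to\infty$. Let $g=(h-\min_{[-2,2]}h)/\omega$. The chain cannot jump over $[-2,2]$. Hence $g\ge0$ on $[-2,\infty)$ and $g\le1$ on $(-\infty,2]$.

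For integers $t\ge0$, let $A_t$ be $\bar n^{-1}$ times the sum of $g$ over the nodes in $[t/2,(t+1)/2)$. Each of these nodes links to all nodes of the next such interval. Harmonicity and non-negativity give $A_t\ge cA_{t+1}$ for every fixed $t$ and large $n$. Since $A_0\le C$, harmonicity then bounds $g$ on compact subsets of $[0,\infty)$, uniformly in $n$. The same argument applies to $1-g$ on the left.

Let $\Gamma_n(x,\rho)$ be the average of $g$ over the nodes in $[x-\rho,x+\rho]$, so that $g_m=\Gamma_n(X_m,\rho_m)$. By regularity, these functions are locally Lipschitz up to an additive $o(1)$. A subsequence converges locally uniformly to a continuous $\Gamma$. Regularity further gives
\[
\Gamma(x,\rho)=\frac1{2\rho}\int_{x-\rho}^{x+\rho}\bar\Gamma(y)\,dy,\qquad\bar\Gamma(y):=\int_1^2\Gamma(y,\rho)\,d\rho.
\]
Thus $\bar\Gamma=\varphi*\bar\Gamma$ for an even probability density $\varphi$ on $[-2,2]$.

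The function $\psi(x)=\frac12(\int|x-y|\varphi(y)\,dy-|x|)$ is non-negative, compactly supported and positive near $0$. Its second derivative is $\varphi$ minus the unit point mass at $0$. So $\psi*\bar\Gamma$ is affine. Together with the one-sided bounds on $g$, this shows that the integrals of $|\bar\Gamma|$ over unit intervals grow at most linearly. Hence $\bar\Gamma$ is a tempered distribution. Since $\hat\varphi(\xi)\ne1$ for $\xi\ne0$, its Fourier transform is supported at $0$. It is therefore a polynomial, and so it is affine.

The normalization and the one-sided bounds force $\Gamma(x,\rho)=(x+2)/4$. Thus $g_l-g_i-X_l/4\to0$. This is a contradiction, because $|X_l|\ge1$.
\end{proof}

\noindent\textbf{Arcs that block.} Divide $[1,2]$ into $\lceil k\rceil$ equal slots. Call a node $i$ in the middle half of $I$ \emph{switchable} if three conditions hold: $\rho_i$ is in an outer third of its slot; exactly one other node has its distance from $i$ in that slot; and this distance is in the middle third. A node is switchable with probability at least $c$. By the Mecke formula and the Paley--Zygmund inequality, with probability at least $c$ the number $m$ of switchable nodes is at least $cn/\ln^2n$.

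Condition on everything except which outer third contains the range of each switchable node. What remains is $m$ independent fair coins, each controlling one link. If one outcome of the coins is regular with tolerance $k^{-1/8}$, then all outcomes are regular with tolerance $2k^{-1/8}$. After relabeling the sides of the coins, Lemma~\ref{lem:link} says that $H$ increases by at least $c/k^2$ along every upward edge of $\{0,1\}^m$.

We now use Erd\H{o}s's antichain argument \cite{erdos}. The outcomes for which $H$ lies in a given half-open interval of length $c/k^2$ form an antichain. By Sperner's theorem, they have probability at most $m^{-1/2}$. Hence, with unconditional probability at least $c$, the configuration is regular and
\[
|H|\ge s_0:=c\sqrt n/(k^2\ln n).
\]
In that case $\min(p_+,p_-)\le e^{-s_0}$.

Say that $I$ \emph{blocks rightward} if, from every node in its first two units of length, the chain first exits $I$ on the right with probability at most $ne^{-s_0}$. Define leftward blocking symmetrically. On regular configurations, $p_+\le e^{-s_0}$ implies rightward blocking and $p_-\le e^{-s_0}$ implies leftward blocking. By reflection symmetry, each kind of blocking has probability at least $c$. Different arcs are independent. So w.o.p.\ the four quarters of the ring contain arcs $I_1,\dots,I_4$ that block leftward, rightward, leftward and rightward, in this order.

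\medskip\noindent\textbf{Two traps.} Choose a node $i$ between $I_1$ and $I_2$, and a node $i'$ between $I_3$ and $I_4$. Let $A$ be the arc from the start of $I_1$ to the end of $I_2$, and define $A'$ likewise from $I_3$ and $I_4$. These two arcs are disjoint. Put $t_0=\lfloor e^{s_0/2}\rfloor$, and note that $s_0/\ln n\to\infty$. A union bound over the times of entry into $I_1$ or $I_2$ shows that the original chain started at $i$ leaves $A$ by time $t_0$ with probability at most $t_0ne^{-s_0}\le1/(4n)$. The same holds for $i'$ and $A'$. We draw the three conclusions in turn.

For a link $u\to v$, Wald's identity over excursions from $u$ bounds the mean hitting time of $v$ from $u$ by $1/(\pi_uP_{uv})\le n^2\kappa_\pi$. Following a path from $i$ to $i'$ gives $t_0/2\le n^3\kappa_\pi$.

Next, $|P^t(u,A)-\pi(A)|\le\beta_\pi^t/\sqrt{\pi_u}$ for every $u$, and $\min_u\pi_u\ge n^{-n}$. Since $P^{t_0}(i,A)-P^{t_0}(i',A)\ge1/2$, we get $2\beta_\pi^{t_0}n^{n/2}\ge1/2$. Hence $1/(1-\beta_\pi)\ge t_0/n^2$.

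Finally, give Push-Sum the input $n$ at node $i$ and $0$ elsewhere. At each time $t\le t_0$, the numerators in $A'$ sum to at most $1/4$, and the denominators sum to at least $1/2$. Some node in $A'$ therefore has an estimate of at most $1/2$. Taking $s=s_0/4$ proves the theorem.\qed

\end{document}
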